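# Exact Conditions and Optimal Rates for Linear Convergence in Multi-Agent Sharing Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a sharing problem, networked agents minimize the sum of their private composite costs and a common, possibly non-smooth, function of $\sum_k B_kw_k$. Known decentralized linear rates for a general coupling function need strongly convex local costs, together with smoothness of either the coupling function or all local costs. We replace these requirements by two matrix conditions. They allow non-smooth local and coupling terms at the same time, as well as local costs that are not strongly convex. We prove that the conditions are necessary and sufficient for a dimension-independent linear rate. We also give a decentralized proximal algorithm whose gradient, matrix-product, and communication counts are all optimal up to absolute constants, over static and over time-varying directed networks. Its computation counts involve only centralized condition numbers. The lower bounds apply to linear-span first-order methods.**

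***Index Terms*—Sharing problem, decentralized optimization, proximal algorithm, linear convergence, lower bounds.**

## I. Introduction

A network of $K$ agents has to solve the sharing problem [2]

$$\min_{w_1,\ldots,w_K}\ \sum_{k=1}^K\big(J_k(w_k)+R_k(w_k)\big)+h\Big(\sum_{k=1}^K B_kw_k\Big).\tag{1}$$

Agent $k$ holds the variable $w_k\in\mathbb R^{Q_k}$, a smooth convex function $J_k$, a convex function $R_k$, and a matrix $B_k\in\mathbb R^{E\times Q_k}$. The convex function $h$ is public. Both $R_k$ and $h$ may be non-smooth and may take the value $+\infty$. Examples include resource allocation and learning from distributed features.

Alghunaim, Lyu, Yan, and Sayed [1] introduced the dual consensus proximal algorithm (DCPA) for (1). They proved linear convergence over a static undirected network when the $J_k$ are strongly convex and one of the following holds.

- **Case I:** $h$ is smooth.
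- **Case II:** every $R_k$ is zero and $B=[B_1\ \cdots\ B_K]$ has full row rank.

This leaves two questions. Which combinations of smoothness and strong convexity permit a linear rate? When a linear rate is possible, what is its least cost? We answer both.

### A. Related Works

Li and Su [3] extended DCPA to a family of methods and improved its rate in Case II. The best bounds we know for general $h$ are those of Li and Lau [4], who obtained accelerated rates in Cases I and II. For affine equality constraints and $R_k=0$, Yarmoshik *et al.* [5] gave matching upper and lower bounds, later extended to mixed affine constraints [6]. These linear rates all assume strongly convex local costs and a static network. They depend polynomially on $K\max_k\|B_k\|^2$, which can be $K$ times the centralized quantity $\|B\|^2$. Table I compares them with our result.

**TABLE I.** Orders of cost on a static network with inverse spectral gap $\chi$, omitting the factor $\log(1/\varepsilon)$. The centralized condition numbers $\kappa_J,\kappa$ and the imbalance $\omega\in[1,K]$ are defined in Section II-B.

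| Method | Setting | Gradients | Products with $B_k,B_k^{\mathsf T}$ | Communication rounds |
|---|---|---|---|---|
| DCPA [1] | I, II | $\kappa_J+\omega\kappa\chi$ | $\kappa_J+\omega\kappa\chi$ | $\kappa_J+\omega\kappa\chi$ |
| NPGA [3] | II | $\omega\kappa+\chi$ | $\omega\kappa+\chi$ | $\omega\kappa+\chi$ |
| MiD2A [4], up to logarithms | I, II | $\sqrt{\kappa_J\omega\kappa}$ | $\sqrt{\omega\kappa}$ | $\sqrt{\omega\kappa\chi}$ |
| [5] | equality constraints, $R_k=0$ | $\sqrt{\kappa_J}$ | $\sqrt{\omega\kappa}$ | $\sqrt{\omega\kappa\chi}$ |
| **This work** | all of the above | $\sqrt{\kappa_J}$ | $\sqrt\kappa$ | $\sqrt{\kappa\chi}\log(2\omega)$ |

The first three rows follow [4, Table II]; that paper also has variants with other trade-offs. In the notation of Remark 1, we take $\|B\|^2\ge\nu\nu_h$ in Case I. In Case II we replace the matrix condition numbers of [4] by their lower bound $\omega\kappa_B$.

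Sufficient conditions for linear convergence of centralized splitting methods appear in [7], [8]. The closest antecedent of our characterization is due to Kovalev and Borodich [9]. They found necessary and sufficient conditions, and optimal rates, for centralized bilinear saddle-point problems in which both functions are smooth. In (1), this means that $R_k=0$ and $h$ is strongly convex. Our conditions are non-smooth, agent-by-agent versions of theirs, and we prove necessity for each fixed choice of the matrices $B_k$.

For consensus problems, a logarithmic communication penalty for unbalanced data was proved in [10] for static networks and in [11] for time-varying ones. We establish a penalty of this kind for sharing problems and match it.

Several of our tools are known. We use the primal-dual iteration of Chambolle and Pock [12], and Fercoq's analysis of restarts through the smoothed gap [13]. The local update is a form of gradient sliding [9], [14] built on Nesterov's method [15]. One network recursion is dynamic average consensus [16]. The other gossips a cumulative sum, as in dual averaging [17], and acts like the error feedback of [18]. The hard instances split Nesterov's chain among oracles and agents, following [5], [19], [20].

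### B. Contribution

- We prove linear convergence under Assumption 3, which contains Cases I and II as special cases (Theorem 1).
- We show that whenever Assumption 3 fails and $B\ne0$, no first-order method has a dimension-independent linear rate, even with unlimited communication (Theorem 2).
- We give each agent a gradient count governed by its own condition number. The gradient, product, and communication counts match lower bounds in both network models (Theorem 3).

The main new step is Lemma 3. It recovers the centralized duality-gap bound with a gossip accuracy that depends only on $\omega$.

*Notation:* We write $f^*$ for the conjugate of $f$, $\operatorname{prox}_f$ for its proximal map, and $e_j$ for a coordinate vector. Matrix norms are spectral unless stated otherwise. A function is $\nu$-strongly convex, $\nu\ge0$, if subtracting $\frac\nu2\|\cdot\|^2$ leaves it convex. A bold letter $\mathbf v=\operatorname{col}\{v_k\}$ stacks one vector of $\mathbb R^E$ per agent. Its mean and its disagreement seminorm are

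$$\bar v=\frac1K\sum_kv_k,\qquad |\mathbf v|^2=\frac1K\sum_k\|v_k-\bar v\|^2.$$

## II. Saddle-Point Formulation

### A. Problem Setting

Let $w=\operatorname{col}\{w_k\}$, $F_k=J_k+R_k$, $F(w)=\sum_kF_k(w_k)$, and

$$L(w,y)=F(w)+y^{\mathsf T}Bw-h^*(y),\qquad \mathcal D=\operatorname{dom}F\times\operatorname{dom}h^*.$$

**Assumption 1 (Costs):** Each $J_k$ is convex and $\delta_k$-smooth, with $\delta_k>0$. The functions $R_k$ and $h$ are proper, closed, and convex. The function $L$ has a saddle point $\zeta^\star=(w^\star,y^\star)$, that is,

$$-B^{\mathsf T}y^\star\in\partial F(w^\star),\qquad Bw^\star\in\partial h^*(y^\star).\tag{2}$$

Let $\nu_k$, $\mu_h$, and $\nu_h$ be strong convexity constants of $F_k$, $h$, and $h^*$, respectively. *Any of them may be zero.* A positive $\nu_h$ means that $h$ is $1/\nu_h$-smooth. Let $\mathcal S$ be a possibly empty set of agents for which $R_k=0$.

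**Assumption 2 (Network):** Communication round $t$ uses a doubly stochastic matrix $A_t$, and agent $k$ hears agent $l$ when $[A_t]_{kl}\ne0$. One of the following holds for some $\chi\ge1$.

- *Static model:* $A_t=A$ is symmetric, with second largest eigenvalue at most $1-1/\chi$. We set $\Gamma=\sqrt\chi$.
- *Time-varying directed model:* $\chi$ is an integer, and every product of $\chi$ consecutive matrices is within $1/2$ of $\frac1K\mathbb 1\mathbb 1^{\mathsf T}$ in norm. We set $\Gamma=\chi$.

### B. Curvature Conditions

**Assumption 3 (Curvature):** It holds that

$$\operatorname{blkdiag}\{\nu_kI\}+\mu_hB^{\mathsf T}B\succ0,\tag{3a}$$

$$\nu_hI+\sum_{k\in\mathcal S}B_kB_k^{\mathsf T}\succ0.\tag{3b}$$

Fix weights $\alpha,\beta_1,\ldots,\beta_K>0$ such that

$$\operatorname{blkdiag}\{\nu_kI\}+\frac{\mu_h}{1+\alpha\mu_h}B^{\mathsf T}B\succeq\operatorname{blkdiag}\{\beta_kI\},\tag{4a}$$

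$$\nu_hI+\sum_{k\in\mathcal S}\frac{B_kB_k^{\mathsf T}}{\delta_k+\beta_k}\succeq\alpha I.\tag{4b}$$

Under (3), all sufficiently small weights qualify. Indeed, for weights at most one, the left sides dominate fixed positive definite matrices. For $\zeta=(w,y)$ we use the norms

$$\|w\|_\beta^2=\sum_k\beta_k\|w_k\|^2,\qquad\|\zeta\|^2=\|w\|_\beta^2+\alpha\|y\|^2.$$

Let $\kappa_k,\kappa,\omega\ge1$ be numbers satisfying

$$\frac{\delta_k}{\beta_k}\le\kappa_k,\qquad\sum_k\frac{B_kB_k^{\mathsf T}}{\beta_k}\preceq\kappa\alpha I,\qquad K\max_k\frac{\|B_k\|^2}{\beta_k}\le\omega\kappa\alpha.\tag{5}$$

None of them depends on the network, and $\omega=K$ is always admissible.

*Remark 1 (Cases I and II):* Let every $J_k$ be $\delta$-smooth and $\nu$-strongly convex, with $\nu>0$. Take $\beta_k=\nu$ and $\kappa_k=\kappa_J\triangleq\delta/\nu$. In Case I we may take

$$\alpha=\nu_h,\qquad\kappa=\max\{1,\|B\|^2/(\nu\nu_h)\}.$$

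In Case II we may take

$$\alpha=\frac{\lambda_{\min}(BB^{\mathsf T})}{\delta+\nu},\qquad\kappa=(\kappa_J+1)\kappa_B,$$

where $\kappa_B$ is any upper bound on $\|B\|^2/\lambda_{\min}(BB^{\mathsf T})$.

*Remark 2 (New cases):* Consider resource allocation with $B_k=I$, strongly convex costs, and arbitrary $h$. A single agent with $R_k=0$ ensures (3), whatever private constraints the others have. A second example is the lasso or group lasso with $J_k=0$, $h=\frac12\|\cdot-b\|^2$, and $B$ of full column rank. It satisfies (3), although no local cost is smooth or strongly convex.

## III. Proposed Decentralized Solution

The algorithm runs in stages of $N$ iterations and uses the parameters

$$N=\lceil64\sqrt\kappa\rceil,\qquad N_k=\lceil8\sqrt{\kappa_k}\rceil,\qquad\tau=\frac N{32}\ge2\sqrt\kappa,\qquad\rho=\frac1{8\sqrt\omega}.\tag{6}$$

### A. Network Combination Step

We need an operation $\operatorname{Mix}$ that preserves the mean and satisfies

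$$|\operatorname{Mix}(\mathbf v)|\le\rho|\mathbf v|.\tag{7}$$

It may differ from call to call. In the time-varying model, $\chi\lceil\log_2(1/\rho)\rceil$ rounds of plain averaging suffice. In the static model we use Chebyshev acceleration [19] on the interval $[-1,1-1/\chi]$. In $m$ rounds it contracts the disagreement by the factor $2\big(\frac{\sqrt{2\chi}-1}{\sqrt{2\chi}+1}\big)^m$. In both models, one call costs $O(\Gamma\log(2\omega))$ rounds.

### B. Local Update

During a stage, agent $k$ receives $N$ dual estimates $p_{k,0},\ldots,p_{k,N-1}$ and evaluates $N_k$ gradients. Either number may be the larger. To interleave the two, the agent partitions $(0,1]$ in two ways:

$$I_i=\Big(\frac{i-1}N,\frac iN\Big],\qquad G_j=(t_{j-1},t_j],\qquad t_j=\frac{j^2}{N_k^2},\qquad\ell_j=t_j-t_{j-1}.$$

It builds a piecewise constant path $u(t)$ from left to right. Let $w_{k,i}$ be the mean of $u$ on $I_i$, and let $a_j$ be its mean on $G_j$, with $a_0=w_{k,0}$. On entering $G_j$, the agent computes

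$$x_j=\frac1{t_j}\Big(\sum_{l=1}^{j-1}\ell_la_l+\ell_ja_{j-1}\Big),\qquad g_j=\nabla J_k(x_j).\tag{8}$$

On each nonempty cell $I_i\cap G_j$, it sets

$$u(t)=\arg\min_u\Big\{R_k(u)+(g_j+B_k^{\mathsf T}p_{k,i-1})^{\mathsf T}u+\frac{N\beta_k}{64}\|u-w_{k,i-1}\|^2+\frac{\beta_k}{32\ell_j}\|u-a_{j-1}\|^2\Big\}.\tag{9}$$

The right side uses only $p_{k,i-1}$ and earlier cells. There are fewer than $N+N_k$ cells, and each costs one proximal evaluation of $R_k$.

### C. Running-Sum Proximal Algorithm

**Algorithm 1: Running-Sum Proximal Algorithm (RSPA).**

*Initialization:* Set $(w^{(0)},\mathbf p^{(0)},\mathbf s^{(0)})=(0,0,0)$.

*Stage $r\ge1$:* Set $(w_0,\mathbf p_0,\mathbf s_0)=(w^{(r-1)},\mathbf p^{(r-1)},\mathbf s^{(r-1)})$ and $\mathbf z_0=0$. For $i=1,\ldots,N$, every agent obtains $w_{k,i}$ by running (8)–(9) over $I_i$. The agents then compute

$$\mathbf s_i=\operatorname{Mix}\big(\mathbf s_{i-1}+\operatorname{col}\{KB_k(w_{k,i}-w_{k,i-1})\}\big),\tag{10a}$$

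$$v_{k,i}=p_{k,i-1}+\frac1{\tau\alpha}(2s_{k,i}-s_{k,i-1}),\tag{10b}$$

$$y_{k,i}=\operatorname{prox}_{h^*/(\tau\alpha)}(v_{k,i}),\tag{10c}$$

$$\mathbf z_i=\operatorname{Mix}(\mathbf z_{i-1}+\mathbf y_i),\qquad\mathbf p_i=\mathbf z_i-\mathbf z_{i-1}.\tag{10d}$$

With $w_i=\operatorname{col}\{w_{k,i}\}$, the stage returns

$$(w^{(r)},\mathbf p^{(r)},\mathbf s^{(r)})=\frac1N\sum_{i=1}^N(w_i,\mathbf p_i,\mathbf s_i).$$

Since $\operatorname{Mix}$ preserves means, induction over iterations and stages gives

$$\bar s_i=Bw_i\quad(i\ge0),\qquad\bar p_i=\bar y_i\quad(i\ge1).\tag{11}$$

*Remark 3 (Role of the running sum):* If the agents gossiped $\mathbf y_i$ directly, the errors in their dual estimates could add up over the $N$ iterations. In (10d) these errors are successive differences. After summation by parts they multiply the increments $w_i-w_{i-1}$, and the primal-dual iteration can absorb such terms. This is why $\rho$ need not shrink with $\kappa$ or with the target accuracy.

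## IV. Linear Convergence Results

### A. Auxiliary Results

Assumptions 1–3 and the choices (4)–(6) are in force in this subsection. The first lemma verifies the error bound of [13] with constants determined by (4).

**Lemma 1 (Growth of the smoothed gap):** The saddle point is unique, and every $\zeta'=(w',y')\in\mathcal D$ satisfies

$$\sup_{\zeta=(w,y)\in\mathcal D}\Big\{L(w',y)-L(w,y')-\tfrac12\|\zeta-\zeta^\star\|^2\Big\}\ge\tfrac12\|\zeta'-\zeta^\star\|^2.\tag{12}$$

*Proof:* Appendix A. ∎

The next two lemmas concern a single stage, whose output is marked by a superscript $+$. Their proofs do not use (3) or (4).

**Lemma 2 (Local inequality):** For every agent $k$ and every $w_k\in\operatorname{dom}R_k$,

$$\begin{aligned}&F_k(w_k^+)-F_k(w_k)+\frac1N\sum_{i=1}^Np_{k,i-1}^{\mathsf T}B_k(w_{k,i}-w_k)\\&\qquad\le\frac{\beta_k}{32}\Big[\|w_{k,0}-w_k\|^2+\sum_{i=1}^N(w_{k,i-1}-w_{k,i})^{\mathsf T}(w_{k,i}-w_k)\Big].\end{aligned}\tag{13}$$

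*Proof:* Appendix B. ∎

We measure the disagreement of a state by

$$\Delta(\mathbf p,\mathbf s)=\omega\alpha|\mathbf p|^2+\frac{|\mathbf s|^2}{\kappa\alpha}.$$

**Lemma 3 (Stage inequality):** Let $\zeta_0=(w_0,\bar p_0)$, $\Delta_0=\Delta(\mathbf p_0,\mathbf s_0)$, and $\Delta^+=\Delta(\mathbf p^+,\mathbf s^+)$. Then $(w^+,\bar p^+)\in\mathcal D$, and for all $\zeta=(w,y)\in\mathcal D$,

$$L(w^+,y)-L(w,\bar p^+)+2\Delta^+\le\tfrac1{16}\|\zeta_0-\zeta\|^2+\tfrac3{16}\Delta_0.\tag{14}$$

*Proof:* Appendix C. ∎

### B. Linear Convergence of RSPA

**Theorem 1 (Linear convergence):** Under Assumptions 1–3, with parameters satisfying (4)–(6), define

$$V_r=\|w^{(r)}-w^\star\|_\beta^2+\alpha\|\bar p^{(r)}-y^\star\|^2+4\Delta(\mathbf p^{(r)},\mathbf s^{(r)}).$$

Then $V_0=\|\zeta^\star\|^2$ and

$$V_r\le\tfrac17V_{r-1},\qquad r\ge1.$$

For $0<\varepsilon\le1/2$, RSPA therefore reaches $V_r\le\varepsilon\|\zeta^\star\|^2$ using

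- $O(\sqrt{\kappa_k}\log\frac1\varepsilon)$ evaluations of $\nabla J_k$ at agent $k$;
- $O(\sqrt\kappa\log\frac1\varepsilon)$ products with $B_k,B_k^{\mathsf T}$ and proximal evaluations of $h^*$ per agent;
- $O((\sqrt{\kappa_k}+\sqrt\kappa)\log\frac1\varepsilon)$ proximal evaluations of $R_k$ at agent $k$;
- $O(\sqrt\kappa\,\Gamma\log(2\omega)\log\frac1\varepsilon)$ communication rounds, each carrying one vector of $\mathbb R^E$ per link.

All hidden constants are absolute.

*Proof:* Insert

$$\|\zeta_0-\zeta\|^2\le8\|\zeta-\zeta^\star\|^2+\tfrac87\|\zeta_0-\zeta^\star\|^2$$

into (14), move $\frac12\|\zeta-\zeta^\star\|^2$ to the left, and take the supremum over $\zeta$. Lemma 1 gives

$$\tfrac12V_r\le\tfrac1{14}\|\zeta_0-\zeta^\star\|^2+\tfrac3{16}\Delta_0\le\tfrac1{14}V_{r-1}.$$

In one stage, agent $k$ uses $N_k$ gradients, $2N$ products, $N$ proximal evaluations of $h^*$, fewer than $N+N_k$ of $R_k$, and $2N$ calls to $\operatorname{Mix}$. ∎

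*Remark 4 (Rank-deficient equality constraints):* Let $h$ be the indicator of a point, let $B\ne0$, and let $R_k=0$ and $\beta_k=\nu_k>0$ for all $k$. Take $\alpha$ to be the smallest *nonzero* eigenvalue of $\sum_kB_kB_k^{\mathsf T}/(\delta_k+\beta_k)$. The saddle points form the set $\{w^\star\}\times(y^\star+\ker B^{\mathsf T})$. Appendix A then gives (12) with the distance to this set on the right. Choosing $\zeta^\star$ nearest to $\zeta_0$ in each stage proves Theorem 1 for that distance. Thus the setting of [5] is also covered.

### C. Necessity and Optimality

We use the linear-span model of [5], enlarged by proximal maps. In a *first-order method*, agent $k$ stores a subspace of $\mathbb R^{Q_k}$ and a subspace of $\mathbb R^E$, both initially $\{0\}$. Each step enlarges these subspaces by the results of one of the following operations.

1. *Evaluation:* an agent applies $\nabla J_k$, or the proximal map of a positive multiple of $R_k$, $h$, or $h^*$, to a stored vector.
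2. *Product round:* all agents multiply stored vectors by $B_k$ or $B_k^{\mathsf T}$.
3. *Communication round:* all agents send stored vectors of $\mathbb R^E$ along the current links.

The output consists of stored vectors. RSPA is a method of this kind.

A *profile* consists of matrices $B_k$, a set $\mathcal S$, and constants $\delta_k,\nu_k,\mu_h,\nu_h$. We require $\mu_h\nu_h\le1$ and $\nu_k\le\delta_k$ for $k\in\mathcal S$, since otherwise no functions have these constants. The *class* of a profile contains all problems satisfying Assumption 1 with this set, these constants, and the matrices $B_k\otimes I_n$, for any $n\ge1$. Conditions (3)–(5) do not depend on $n$.

**Theorem 2 (Necessity):** Fix a profile with $B\ne0$ that violates (3). There is $c_\star>0$ with the following property. For every integer $q\ge1$, the class contains a problem with a unique minimizer $w^\star$ and a saddle point $(w^\star,y^\star)$ on which every first-order method making at most $q$ evaluations has

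$$\|w-w^\star\|^2\ge\frac{c_\star}{q^2}\big(\|w^\star\|^2+\|y^\star\|^2\big).$$

This holds for any number of product and communication rounds.

*Proof:* Appendix D. ∎

By Theorems 1 and 2, a class with $B\ne0$ admits a uniform linear rate **if and only if** (3) holds. Individual problems outside (3) can still have linear rates that depend on further structure or on the dimension.

**Theorem 3 (Optimality):** There is an absolute constant $c_0$ with the following property. Choose either network model and $\chi,\omega,1/\varepsilon\ge c_0$. Choose either Case I with $\kappa_J,\kappa\ge c_0$, or Case II with $\kappa_J,\kappa_B\ge c_0$ and $\kappa=(\kappa_J+1)\kappa_B$.

There are a network and a problem admitting these parameters, with the weights of Remark 1, on which every first-order method needs

$$\Omega\Big(\sqrt\kappa\log\frac1\varepsilon\Big)\ \text{product rounds}\quad\text{and}\quad\Omega\Big(\sqrt\kappa\,\Gamma\log\omega\,\log\frac1\varepsilon\Big)\ \text{communication rounds}$$

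to reach $\|w-w^\star\|_\beta^2\le\varepsilon\|\zeta^\star\|^2$. For each agent, there is also a problem admitting these parameters on which that agent needs $\Omega(\sqrt{\kappa_J}\log\frac1\varepsilon)$ gradients.

*Proof:* Appendix E. ∎

## V. Conclusion

Condition (3) determines which sharing problems admit a linear rate on the basis of their matrices and their smoothness and strong convexity constants. Under this condition, RSPA has optimal worst-case gradient, product, and communication counts, and the network affects only the last. The algorithm needs the constants in (4)–(6) and a bound on $\chi$. We have not optimized the numerical constants or tested the method experimentally, and we do not claim that its proximal counts are optimal.

## Appendix A: Proof of Lemma 1

A tilde denotes the difference from $w^\star$ or $y^\star$. Define

$$\Phi(w)=F(w)-F(w^\star)+y^{\star\mathsf T}B\tilde w,\qquad\Psi(y)=h^*(y)-h^*(y^\star)-\tilde y^{\mathsf T}Bw^\star.$$

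Then $L(w,y)=L(w^\star,y^\star)+\Phi(w)-\Psi(y)+\tilde y^{\mathsf T}B\tilde w$. The expression in braces in (12) therefore equals

$$\Phi(w')+\Big[\tilde y^{\mathsf T}B\tilde w'-\Psi(y)-\tfrac\alpha2\|\tilde y\|^2\Big]+\Psi(y')+\Big[-\tilde y'^{\mathsf T}B\tilde w-\Phi(w)-\tfrac12\|\tilde w\|_\beta^2\Big].$$

By (2) and strong convexity,

$$\Phi(w')\ge\tfrac12\sum_k\nu_k\|\tilde w_k'\|^2,\qquad\Psi(y')\ge\tfrac{\nu_h}2\|\tilde y'\|^2.$$

Choose $\tilde y=\frac{\mu_h}{1+\alpha\mu_h}B\tilde w'$. If $\mu_h>0$, then $h^*$ is $1/\mu_h$-smooth, so $\Psi(y)\le\|\tilde y\|^2/(2\mu_h)$. The first bracket is thus at least

$$\frac{\mu_h}{2(1+\alpha\mu_h)}\|B\tilde w'\|^2.$$

This also holds when $\mu_h=0$, because then $y=y^\star$.

Choose $\tilde w_k=-B_k^{\mathsf T}\tilde y'/(\delta_k+\beta_k)$ for $k\in\mathcal S$, and $\tilde w_k=0$ otherwise. For $k\in\mathcal S$ we have $\nabla J_k(w_k^\star)=-B_k^{\mathsf T}y^\star$. Hence $\Phi(w)\le\frac12\sum_{k\in\mathcal S}\delta_k\|\tilde w_k\|^2$, and the second bracket is at least

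$$\frac12\sum_{k\in\mathcal S}\frac{\|B_k^{\mathsf T}\tilde y'\|^2}{\delta_k+\beta_k}.$$

Adding the four bounds and using (4) proves (12). If $\zeta'$ is also a saddle point, the left side of (12) is nonpositive, so $\zeta'=\zeta^\star$. ∎

## Appendix B: Proof of Lemma 2

Put $c_i=B_k^{\mathsf T}p_{k,i-1}$ and drop the index $k$ elsewhere, except in $N_k$. For $t\in I_i\cap G_j$, the optimality condition of (9) gives

$$\begin{aligned}&R(u(t))-R(w)+(g_j+c_i)^{\mathsf T}(u(t)-w)\\&\qquad\le\frac{N\beta}{32}(w_{i-1}-u(t))^{\mathsf T}(u(t)-w)+\frac\beta{16\ell_j}(a_{j-1}-u(t))^{\mathsf T}(u(t)-w).\end{aligned}$$

Integrate over $(0,1]$, noting that $\int_0^1u=w^+$. Both terms on the right are concave in $u(t)$. Apply Jensen's inequality to $R$ on $(0,1]$, to the first term on each $I_i$, and to the second on each $G_j$. Then use

$$2(a_{j-1}-a_j)^{\mathsf T}(a_j-w)=\|a_{j-1}-w\|^2-\|a_j-w\|^2-\|a_j-a_{j-1}\|^2.$$

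The result is

$$\begin{aligned}&R(w^+)-R(w)+\sum_j\ell_jg_j^{\mathsf T}(a_j-w)+\frac1N\sum_ic_i^{\mathsf T}(w_i-w)\\&\qquad\le\frac\beta{32}\Big[\sum_i(w_{i-1}-w_i)^{\mathsf T}(w_i-w)+\|w_0-w\|^2-\sum_j\|a_j-a_{j-1}\|^2\Big].\end{aligned}\tag{15}$$

Let $b_j$ be the mean of $u$ on $(0,t_j]$, with $b_0=w_0$. Then

$$t_jb_j=t_{j-1}b_{j-1}+\ell_ja_j,\qquad b_j-x_j=\frac{\ell_j}{t_j}(a_j-a_{j-1}),\qquad\frac{\delta\ell_j^2}{t_j}\le\frac{4\delta}{N_k^2}\le\frac\beta{16}.$$

Smoothness and then convexity of $J$ give

$$\begin{aligned}t_jJ(b_j)&\le t_j\big[J(x_j)+g_j^{\mathsf T}(b_j-x_j)\big]+\tfrac\beta{32}\|a_j-a_{j-1}\|^2\\&\le t_{j-1}J(b_{j-1})+\ell_jJ(w)+\ell_jg_j^{\mathsf T}(a_j-w)+\tfrac\beta{32}\|a_j-a_{j-1}\|^2.\end{aligned}$$

Sum over $j$, using $t_0=0$, $t_{N_k}=1$, and $b_{N_k}=w^+$. Adding the result to (15) proves (13). ∎

## Appendix C: Proof of Lemma 3

The point $w^+$ is an average of points of $\operatorname{dom}F$. By (11), $\bar p^+$ is an average of points of $\operatorname{dom}h^*$. Hence $(w^+,\bar p^+)\in\mathcal D$.

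All sums over $i$ below run from $1$ to $N$. Put $d=\sqrt{\Delta_0}$ and define $M,X,Z,U\ge0$ by

$$M^2=\sum_i\|w_i-w_{i-1}\|_\beta^2,\quad X^2=\sum_i\frac{|\mathbf s_i|^2}{\kappa\alpha},\quad Z^2=\omega\alpha\sum_i|\mathbf z_i|^2,\quad U^2=\alpha\sum_i|\mathbf v_i|^2.$$

By (5), every $x=\operatorname{col}\{x_k\}$ satisfies

$$\|Bx\|^2\le\kappa\alpha\|x\|_\beta^2,\qquad K\sum_k\|B_kx_k\|^2\le\omega\kappa\alpha\|x\|_\beta^2.\tag{16}$$

### A. Disagreement Bounds

From (7), (10a), and (16),

$$|\mathbf s_i|\le\rho\big(|\mathbf s_{i-1}|+\sqrt{\omega\kappa\alpha}\,\|w_i-w_{i-1}\|_\beta\big).$$

All agents apply the same nonexpansive map in (10c), so $|\mathbf y_i|\le|\mathbf v_i|$. Hence $|\mathbf z_i|\le\rho(|\mathbf z_{i-1}|+|\mathbf v_i|)$.

Take Euclidean norms over $i$ in these two recursions and in (10b). Using (6), $\omega\ge1$, and $\mathbf p_i=\mathbf z_i-\mathbf z_{i-1}$, we obtain

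$$X\le\tfrac18(X+d+M),\qquad Z\le\tfrac18(Z+U),\qquad U\le d+2Z+\tfrac12(3X+d).$$

Thus $X\le(d+M)/7$, $Z\le U/7$, and $U\le\frac{12}5d+\frac3{10}M$. Squaring gives

$$X^2\le\tfrac2{49}(\Delta_0+M^2),\qquad Z^2\le\tfrac1{49}U^2,\qquad U^2\le12\Delta_0+\tfrac15M^2.\tag{17}$$

We have $\mathbf p^+=\mathbf z_N/N$, $|\mathbf s^+|^2\le\frac1N\sum_i|\mathbf s_i|^2$, and $N\ge64$. Therefore

$$64\Delta^+\le Z^2+X^2\le\Delta_0+\tfrac1{16}M^2.\tag{18}$$

### B. Primal-Dual Inequality

The optimality condition of (10c) gives

$$h^*(y_{k,i})-h^*(y)\le\tau\alpha(v_{k,i}-y_{k,i})^{\mathsf T}(y_{k,i}-y).$$

Average over $k$ and split each vector into its mean and its deviation. The deviations contribute at most $\tau\alpha(|\mathbf v_i||\mathbf y_i|-|\mathbf y_i|^2)\le\tau\alpha|\mathbf v_i|^2/4$. Convexity of $h^*$, (10b), and (11) yield

$$\begin{aligned}&h^*(\bar p_i)-h^*(y)-(\bar p_i-y)^{\mathsf T}B(2w_i-w_{i-1})\\&\qquad\le\tau\alpha(\bar p_{i-1}-\bar p_i)^{\mathsf T}(\bar p_i-y)+\tfrac{\tau\alpha}4|\mathbf v_i|^2.\end{aligned}\tag{19}$$

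Let $\zeta_i=(w_i,\bar p_i)$ and introduce the symmetric bilinear form

$$\langle\zeta,\zeta'\rangle_P=\sum_k\beta_kw_k^{\mathsf T}w_k'+\alpha y^{\mathsf T}y'-\tfrac1\tau\big(y^{\mathsf T}Bw'+y'^{\mathsf T}Bw\big).$$

By (16) and $\tau\ge2\sqrt\kappa$, it satisfies $\frac12\|\zeta\|^2\le\|\zeta\|_P^2\le\frac32\|\zeta\|^2$. Also define

$$\varphi(\mathbf z,x)=\frac1\tau\sum_k(z_k-\bar z)^{\mathsf T}B_kx_k,\qquad\mathcal E=\sum_i\varphi(\mathbf p_{i-1},w_i-w).$$

Sum (13) over $k$ and multiply by $32=N/\tau$. Add the sum of (19) over $i$, divided by $\tau$. The bilinear terms combine through the identity

$$\begin{aligned}&\bar p_{i-1}^{\mathsf T}B(w_i-w)-(\bar p_i-y)^{\mathsf T}B(2w_i-w_{i-1})\\&\quad=y^{\mathsf T}Bw_i-\bar p_i^{\mathsf T}Bw+(\bar p_{i-1}-\bar p_i)^{\mathsf T}B(w_i-w)+(\bar p_i-y)^{\mathsf T}B(w_{i-1}-w_i).\end{aligned}$$

Write $\mathcal G=L(w^+,y)-L(w,\bar p^+)$. Using convexity of $h^*$ once more, we get

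$$32\mathcal G\le\sum_i\langle\zeta_{i-1}-\zeta_i,\zeta_i-\zeta\rangle_P+\|w_0-w\|_\beta^2+\tfrac14U^2-\mathcal E.$$

The sum equals $\frac12\big(\|\zeta_0-\zeta\|_P^2-\|\zeta_N-\zeta\|_P^2-\sum_i\|\zeta_i-\zeta_{i-1}\|_P^2\big)$. Consequently,

$$32\mathcal G\le\tfrac74\|\zeta_0-\zeta\|^2-\tfrac14\|w_N-w\|_\beta^2-\tfrac14M^2+\tfrac14U^2+|\mathcal E|.\tag{20}$$

### C. Summation by Parts

Set $\mathbf z_{-1}=-\mathbf p_0$, so that $\mathbf p_{i-1}=\mathbf z_{i-1}-\mathbf z_{i-2}$ for all $i\ge1$. Then

$$\mathcal E=\varphi(\mathbf z_{N-1},w_N-w)-\varphi(\mathbf z_{-1},w_0-w)-\sum_i\varphi(\mathbf z_{i-2},w_i-w_{i-1}).$$

By (16), $|\varphi(\mathbf z,x)|\le\frac12\sqrt{\omega\alpha}\,|\mathbf z|\,\|x\|_\beta$. The Cauchy–Schwarz and Young inequalities give

$$\begin{aligned}|\mathcal E|&\le\tfrac12\big[Z\|w_N-w\|_\beta+d\|w_0-w\|_\beta+(d+Z)M\big]\\&\le\tfrac14\|w_N-w\|_\beta^2+\tfrac14\|\zeta_0-\zeta\|^2+\tfrac18M^2+\tfrac54(Z^2+\Delta_0).\end{aligned}$$

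Substitute this into (20). By (17),

$$\tfrac14U^2+\tfrac54Z^2\le\tfrac3{10}U^2\le\tfrac{18}5\Delta_0+\tfrac3{50}M^2.$$

It follows that

$$32\mathcal G\le2\|\zeta_0-\zeta\|^2+5\Delta_0-\tfrac1{16}M^2.$$

Adding (18) and dividing by $32$ proves (14). ∎

## Appendix D: Proof of Theorem 2

Both lower-bound theorems use a finite version of Nesterov's chain [15].

**Lemma 4:** Let $c\ge1$ and $n=2q$. Let $T$ be the symmetric tridiagonal matrix defined by

$$x^{\mathsf T}Tx=\|x\|^2+c\sum_{j<n}(x_j-x_{j+1})^2,$$

so that $I\preceq T\preceq(1+4c)I$. Then $\xi=T^{-1}e_1$ satisfies

$$\sum_{j>q}\xi_j^2\ge\tfrac12e^{-2q/\sqrt c}\|\xi\|^2,\qquad\frac1{2c}\le\xi_1=\xi^{\mathsf T}T\xi\le2\|\xi\|^2.$$

*Proof:* Define $\theta>0$ by $\cosh\theta=1+1/(2c)$, so $\theta\le1/\sqrt c$. Substitution shows that $\xi_j=C\cosh(\theta(n+\frac12-j))$ for some $C>0$. Hence $e^{-\theta}\xi_j\le\xi_{j+1}\le\xi_j$. The first half of $\xi$ carries at least half of $\|\xi\|^2$, and $\xi_{j+q}\ge e^{-\theta q}\xi_j$. This proves the first bound.

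Next, $0\le\xi_j-\xi_{j+1}\le\theta\xi_j$ gives $\xi^{\mathsf T}T\xi\le2\|\xi\|^2$. Finally, $1=\xi_1+c(\xi_1-\xi_2)\le2c\xi_1$. ∎

Take $n=2q$. View primal and dual vectors as matrices with $n$ columns, equipped with the Frobenius norm. Then $B_k\otimes I_n$ acts by $W_k\mapsto B_kW_k$, so products and communication never make a new column nonzero. In the instances below, an evaluation advances the last nonzero column by at most one. After $q$ evaluations, the last $q$ columns of the output are therefore zero.

Whenever we include a multiple of $\|W_k\|^2$ in $F_k$, we place it in $J_k$ if $k\in\mathcal S$ and in $R_k$ otherwise. Unspecified terms are zero.

### A. Failure of (3a)

There is a unit vector $v=\operatorname{col}\{v_k\}$ with $\mu_hBv=0$ and $\nu_kv_k=0$ for all $k$. Let $h=\frac{\mu_h}2\|\cdot\|^2$. If $\nu_k>0$, let $F_k=\frac{\nu_k}2\|\cdot\|^2$. If $\nu_k=0$, let

$$J_k(W_k)=\frac{\delta_k}{1+4c}\Big(\tfrac12\operatorname{tr}(W_kTW_k^{\mathsf T})-v_k^{\mathsf T}W_ke_1\Big),\qquad c=16q^2.$$

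This problem belongs to the class and is strongly convex. Condition (2) holds with $W^\star=v\xi^{\mathsf T}$ and $Y^\star=0$. The proximal maps are scalings and $T$ is tridiagonal, so the claim about columns holds. By Lemma 4, the squared error is at least $\frac12e^{-1/2}\|W^\star\|^2\ge\frac14\|W^\star\|^2$.

### B. Failure of (3b)

Now $\nu_h=0$, and some unit vector $u$ has $B_k^{\mathsf T}u=0$ for all $k\in\mathcal S$. Consider the affine subsets of $\mathbb R^n$

$$C_1=\{x:x_1=x_2,\ x_3=x_4,\ldots\},\qquad C_2=\{x:x_1=1,\ x_2=x_3,\ x_4=x_5,\ldots\}.$$

Start with $F_k=\frac{m_k}2\|W_k\|^2$, where $m_k=\max\{\nu_k,\delta_k\}$, and with $h(U)=\frac{\mu_h}2\|U\|^2$. Add constraints as follows.

1. If $B^{\mathsf T}u\ne0$, put $v=B^{\mathsf T}u$. For each $k\notin\mathcal S$, add to $R_k$ the constraint that every row of $W_k$ lies in $C_1$. Add to $h$ the constraint $U^{\mathsf T}u\in C_2$.
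2. If $B^{\mathsf T}u=0$, choose a unit vector $f$ in the range of $B$, and put $v=B^{\mathsf T}f\ne0$. Add to $h$ the constraints $U^{\mathsf T}(f+u)\in C_1$ and $U^{\mathsf T}(f-u)\in C_2$.

Each proximal map of $R_k$ or $h$ is a scaling followed by a projection. Projection onto $C_1$ or $C_2$ advances the last nonzero coordinate by at most one. In the second construction, the two projections act separately because $f+u\perp f-u$. This proves the claim about columns, and Moreau's identity extends it to $h^*$.

Define

$$D=\operatorname{blkdiag}\{m_kI\},\quad\Sigma=D+\mu_hB^{\mathsf T}B,\quad\lambda=\frac1{v^{\mathsf T}\Sigma^{-1}v},\quad w^\circ=\lambda\Sigma^{-1}v.$$

Since $v^{\mathsf T}w^\circ=1$, the point $W^\star=w^\circ\mathbb 1^{\mathsf T}$ is feasible. Splitting the identity

$$\mathbb 1=ne_1-\sum_{j<n}(n-j)(e_j-e_{j+1})$$

by the parity of $j$ gives $-\lambda\mathbb 1=\eta_1+\eta_2$, where $\eta_i$ is normal to $C_i$ and $\|\eta_i\|^2\le\lambda^2n^3$. In the two constructions, respectively, set

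$$Y^\star=\mu_hBW^\star+u\eta_2^{\mathsf T},\qquad Y^\star=\mu_hBW^\star+(f+u)\eta_1^{\mathsf T}+(f-u)\eta_2^{\mathsf T}.$$

Then $Y^\star\in\partial h(BW^\star)$. In the first construction, $-B^{\mathsf T}Y^\star=DW^\star+v\eta_1^{\mathsf T}$, and $v_k=0$ for $k\in\mathcal S$. In the second, $-B^{\mathsf T}Y^\star=DW^\star$. Both lie in $\partial F(W^\star)$, so (2) holds. The minimizer is unique by strong convexity.

Finally, $\|W^\star\|^2+\|Y^\star\|^2\le Cn^3$, where $C$ depends only on the profile. The squared error is at least $q\|w^\circ\|^2$. Since $n=2q$, the theorem follows. ∎

## Appendix E: Proof of Theorem 3

### A. The Networks

Let $l=\lfloor\log_2\omega\rfloor\ge3$. In each model we choose an integer $m=\Theta(\Gamma)$ and construct a network of $K\le m2^l$ agents. It contains two disjoint groups of $m$ agents and has the following property.

**(W)** The communication rounds split into consecutive windows of at least $m(l-2)$ rounds. Within each window, at least one of the two groups cannot get a message to the other.

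*Static model.* Let $m=\lfloor\sqrt\chi/8\rfloor$. Form layers $j=0,\ldots,ml-1$ of sizes $n_j=2^{\lfloor j/m\rfloor}$. Join every agent in layer $j$ to every agent in layer $j+1$ with weight $1/(4n_{j+1})$. The off-diagonal row sums lie in $[1/8,1/2]$. Choose the diagonal of $A$ so that the rows sum to one.

A vector with zero sum that is supported on one layer is an eigenvector of $I-A$, with eigenvalue at least $1/8$. The orthogonal complement of these vectors consists of the vectors $f$ that take a constant value $f_j$ on each layer. For such an $f$, put $g_j=\sqrt{n_j}\,|f_{j+1}-f_j|$. Then

$$f^{\mathsf T}(I-A)f=\tfrac14\sum_jg_j^2,\qquad\sqrt{n_j}\,|f_j-f_{ml-1}|\le\sum_{i\ge j}2^{-\lfloor(i-j)/m\rfloor/2}g_i.$$

The convolution kernel has sum at most $4m$. By Young's convolution inequality,

$$\sum_jn_j(f_j-f_{ml-1})^2\le64m^2f^{\mathsf T}(I-A)f.$$

The spectral gap is therefore at least $1/(64m^2)\ge1/\chi$. Take the first $m$ layers as one group, and $m$ agents from the last $m$ layers as the other. Their distance exceeds $m(l-2)$, which gives (W).

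*Time-varying model.* Let $m=\lfloor\chi/20\rfloor$ and $K=m2^l$. A forward window runs through the pairs $(j,i)$ with $0\le j\le l-2$ and $0\le i<m$, in lexicographic order. For each pair, put

$$n=(m+i)2^j,\quad\mathcal X=\{1,\ldots,n+2^j\},\quad\mathcal Y=\{n+1,\ldots,K\},\quad A=\tfrac12(\Pi_{\mathcal X}+\Pi_{\mathcal Y}).$$

Here $\Pi_{\mathcal X}$ averages the entries in $\mathcal X$ and fixes the others. Information confined to the first $n$ agents before this round is confined to the first $n+2^j$ after it. Thus messages sent by the first $m$ agents stay among the first $K/2$ throughout the window. Alternate forward windows with their mirror images, and take the first and last $m$ agents as the groups. This gives (W).

To check Assumption 2, fix a vector $f$. Let $f_{\mathcal X},f_{\mathcal Y}$ be its means on $\mathcal X,\mathcal Y$, and put

$$\sigma=\sum_{k\in\mathcal X}(f_k-f_{\mathcal X})^2+\sum_{k\in\mathcal Y}(f_k-f_{\mathcal Y})^2=2f^{\mathsf T}(I-A)f.$$

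Summing over the overlap gives $2^j(f_{\mathcal X}-f_{\mathcal Y})^2\le2\sigma$. Since $n\le2m\cdot2^j$,

$$\sum_k(f_k-f_{\mathcal Y})^2\le2\sigma+2n(f_{\mathcal X}-f_{\mathcal Y})^2\le10m\sigma.$$

As $A\succeq0$, it follows that $\|A-\frac1K\mathbb 1\mathbb 1^{\mathsf T}\|\le1-\frac1{20m}\le1-\frac1\chi$. Assumption 2 holds because $(1-1/\chi)^\chi<1/2$.

### B. The Problems

We first define two-party problems

$$\min_x\ J^\circ(x)+h(B^\circ x),\qquad J^\circ(x)=\tfrac12x^{\mathsf T}Hx-b^{\mathsf T}x.$$

One party owns the odd coordinates and the other owns the even ones. The matrix $H$ will couple only coordinates of equal parity. Each row of $B^\circ$ has the form $(e_i-e_{i+1})^{\mathsf T}$ and is called *link $i$*. The coordinates form $n=2q$ consecutive segments, with $q$ chosen below. In both cases $\nu=\beta_k=1$, and $\xi$ is the vector of Lemma 4.

*Case I.* Let $c=\kappa/4$ and $a=1$. Each segment is a single coordinate, and all links are present. Take $H=I$, $b=e_1$, and $h=\frac c2\|\cdot\|^2$. Then $\alpha=1/c$ and $\|B^\circ\|^2\le4=\kappa\alpha$. The saddle point is $x^\star=\xi$, $y^\star=cB^\circ\xi$. Hence

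$$\|x^\star\|^2+\alpha\|y^\star\|^2=\xi^{\mathsf T}T\xi\le2\|x^\star\|^2.$$

*Case II.* Let $c=(\kappa_J-1)/6$ and $a=2\lfloor\sqrt{\kappa_B}/6\rfloor$. Each segment has $3a$ coordinates, and only the links inside segments are present. Then $B^\circ$ has full row rank, and the eigenvalues of $B^\circ B^{\circ\mathsf T}$ lie in $[4\sin^2\frac\pi{6a},4]$. Their ratio is at most $9a^2\le\kappa_B$. Let $h$ be the indicator of $\{0\}$, and let

$$J^\circ(x)=\tfrac12\|x\|^2+\frac{3c}2\sum_{i\in\mathcal I}(x_i-x_{i+a})^2-3\sum_{i\le a}x_i,$$

where $\mathcal I$ consists of the last thirds of all segments except the final one. The pairs $(i,i+a)$ are disjoint and have equal parity. In particular, $I\preceq H\preceq(1+6c)I=\kappa_JI$.

A feasible $x$ takes a constant value $\phi_j$ on segment $j$, and then $J^\circ(x)=3a(\frac12\phi^{\mathsf T}T\phi-\phi_1)$. Thus $x^\star$ equals $\xi_j$ on segment $j$. From $B^{\circ\mathsf T}y^\star=b-Hx^\star$ and Lemma 4,

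$$\alpha\|y^\star\|^2\le\frac{\|b-Hx^\star\|^2}{1+6c}\le2x^{\star\mathsf T}Hx^\star+\frac{3a}c=6a\xi_1+\frac{3a}c\le12a\xi_1\le8\|x^\star\|^2.$$

*Distribution over the network.* Assign one party to each group. Every agent of a group receives a copy of its party's variables and the corresponding block of $H$. It also receives the corresponding entries of $b/\sqrt m$ and columns of $B^\circ/\sqrt m$. The remaining agents have $J_k=\frac12\|\cdot\|^2$ and $B_k=0$. All $R_k$ are zero.

Then $BB^{\mathsf T}=B^\circ B^{\circ\mathsf T}$ and $K\|B_k\|^2\le2^l\|B^\circ\|^2\le\omega\kappa\alpha$, so (5) holds. By (2), the solution at each group member is its party's part of $x^\star/\sqrt m$, and $y^\star$ is unchanged. In both cases $\|\zeta^\star\|^2\le9\|w^\star\|^2$. By Lemma 4, any output that vanishes beyond segment $q$ has

$$\|w-w^\star\|^2\ge\tfrac1{18}e^{-2q/\sqrt c}\|\zeta^\star\|^2.\tag{21}$$

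Let $q$ be the largest even integer below $\frac{\sqrt c}2\ln\frac1{18\varepsilon}$. For $c_0$ large enough, $q\ge2$ and $aq=\Omega(\sqrt\kappa\log\frac1\varepsilon)$. By (21), a successful method must make some coordinate beyond segment $q$ nonzero.

### C. Counting the Operations

Call $i$ a *bottleneck* if link $i$ is present, $b$ vanishes beyond $i$, and $H$ does not couple indices at most $i$ with indices above $i$. In Case I, every $i<n$ is a bottleneck. In Case II, so is every index in the middle third of a segment. The first $q$ segments therefore contain $aq$ bottlenecks that form $aq/2$ disjoint pairs of consecutive indices.

Let $\vartheta_i$ be the first step at which a group member stores a primal vector that is nonzero at some index at least $i$. Fix a bottleneck $i$. Before step $\vartheta_{i+1}$, all dual vectors vanish on links beyond $i$. Gradients cannot cross the bottleneck, and all proximal maps here are scalings.

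Step $\vartheta_{i+1}$ is therefore a product round in which an owner of index $i+1$ uses a dual vector that is nonzero on link $i$. Such an entry must originate in a product computed by an owner of index $i$ after step $\vartheta_i$. So a message passes from one group to the other between steps $\vartheta_i$ and $\vartheta_{i+1}$.

It follows that at least $aq$ product rounds occur. Moreover, the pairs of consecutive bottlenecks force $aq/2$ successive round trips between the groups. By (W), each round trip crosses a window boundary. The number of communication rounds is thus at least

$$\frac{aq}2\,m(l-2)=\Omega\Big(\sqrt\kappa\,\Gamma\log\omega\,\log\frac1\varepsilon\Big).$$

For the gradient bound, set $b=0$ in either problem. Give the chosen agent $2q'$ additional coordinates on which $B_k$ vanishes. On them, use the cost $\frac12x^{\mathsf T}Tx-x_1$, with $T$ from Lemma 4 for $c=(\kappa_J-1)/4$. The parameters remain admissible, $y^\star=0$, and $w^\star$ is supported on the new coordinates. Each gradient at this agent makes at most one more of them nonzero, and no other operation does. Choosing $q'$ in the same way as $q$ and applying Lemma 4 gives the bound $\Omega(\sqrt{\kappa_J}\log\frac1\varepsilon)$. ∎
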